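# A sharp threshold for rewriting a continually adapting adaline-like network by testing alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Hirsch's adaline-like network the weights keep adapting while the net is tested. We determine how far near orthogonality can be relaxed by lengthening the minimum presentation time $T$, when a trained net must withstand tests of its $m$ stored patterns in any order and with any frequencies. The learning rate $\lambda$ is small and fixed. For large pattern sets with inner products $\pm\varepsilon$, Gram matrix within $3\varepsilon\sqrt m$ of the identity, and $1\le\varepsilon m\le m^{1/4}$, the threshold is $\varepsilon m\sim\lambda T$. Below it no test is ever answered wrongly. Above it, tests of suitably chosen order and duration replace any nonconstant classification by any other, without a training signal. For random unit patterns in $\mathbf R^d$, with $T\to\infty$ and $T\le d^{1/5}$, the threshold is $m\sim\lambda T\sqrt{d/(2\log T)}$.

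*Keywords:* Forgetting; Neural networks; On-line training; Storage capacity; Successive projections

## 0. Introduction

A net whose weights are frozen after training can be questioned as often as we like. A net that keeps adapting is changed by every question. One hopes that a correct answer strengthens the memory that produced it. But how many memories can such a net keep when someone else chooses the questions?

Hirsch [8] introduced a net for which this can be studied rigorously. Suppose that inner products between distinct patterns are bounded by $\varepsilon$ in absolute value, that presentations last at least $T$, and that each pattern occurs in every $N+1$ consecutive presentations. He proved that consistent input–output pairs are learned and kept if $\varepsilon N$ is small and $T$ is large. Since the number $m$ of patterns is at most $N+1$, this requires $\varepsilon m$ to be small. On the evidence of simulations, he suggested that a larger $T$ could make up for much less orthogonality [8, Section 5].

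Here we find the rate of exchange, for the task of keeping a learned classification under tests with no condition on frequency. A test leaves an error of order $e^{-\lambda T}$, so one might expect that $\varepsilon m$ could be of order $e^{\lambda T}$. The true limit is $\lambda T$. Assume that $m$ is large, that $1\le\varepsilon m\le m^{1/4}$, and that the Gram matrix is within $3\varepsilon\sqrt m$ of the identity, as it is for typical signs of the inner products. Theorem 4.2 then shows:

(a) If $\varepsilon m$ is somewhat smaller than $\lambda T$, a trained net answers every test correctly, forever.

(b) If $\varepsilon m$ is somewhat larger than $\lambda T$ and all inner products are $\pm\varepsilon$, tests alone can lead the net from a perfect memory of one nonconstant classification to an almost perfect memory of any other. The tester uses only the stored patterns, and chooses only their order and their durations, all at least $T$.

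Theorem 4.3 locates the same transition for random patterns in $\mathbf R^d$ at $m\sim\lambda T\sqrt{d/(2\log T)}$, provided $T\to\infty$ and $T\le d^{1/5}$.

The cause is the lag of the output unit. When two consecutive patterns belong to different classes, the first answer leaks slightly into the memory of the second pattern. The leaks in a group of patterns can be added up and stored in one further pattern, and the group can then be used again. Each new pattern multiplies the attainable error by about $1+\varepsilon$. We also prove that no schedule does essentially better.

Sections 1 and 2 describe the net and a single test. Section 3 gives criteria for retention and for rewriting, valid for any linearly independent patterns. Section 4 states the main theorems, Section 5 discusses their scope, and Section 6 proves them.

### 0.1. Comparison with earlier work

A long test nearly projects the weights onto a hyperplane. Successive projections onto finitely many hyperplanes stay bounded in any order [1]. Güntürk and Thao [7] proved that orbits of projections onto subspaces have uniformly bounded length, and Bauschke and Tung [3] used their estimates to bound affine orbits in Hilbert space. These results cover general configurations, and the constant obtained in [3] grows at least exponentially with $m$. For our patterns, Lemma 6.3 gives the exponent $(1+o(1))\varepsilon m$, which Theorem 4.2(b) shows to be optimal.

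We borrow from this literature the induction on the number of hyperplanes, and the treatment of incomplete projections by convexity [3, Corollary 4.4]. Lemma 6.1 is the dyadic argument of Rademacher and Menshov. Oswald [9] used a related logarithmic estimate for Gauss–Seidel sweeps.

It is known that small disturbances can cause drift and bursting in adaptive filters when excitation is insufficient [11, 13]. Our results give a sharp threshold for a phenomenon of this kind. Its dependence on the absolute values of the inner products recalls chaotic relaxation [4], although no delayed values of the weights occur here. Experimental attacks have induced forgetting in test-time training with altered inputs [10], and have disrupted supervised training by reordering labelled data [12]. Our tester alters no input and supplies no label.

## 1. The network

The state consists of a weight vector $M\in\mathbf R^d$ and an output $y\in[-1,1]$. While a unit vector $P$ and a training signal $I\in\{-1,0,1\}$ are presented,
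$$\frac{dy}{dt}=-y+g(M\cdot P+I),\qquad \frac{dM}{dt}=\lambda(y-M\cdot P)P. \tag{1}$$
Here $g(x)=\max(-1,\min(1,\kappa x))$ with $\kappa>1$. We fix $\kappa$ and $\lambda>0$, and assume slow adaptation in the form
$$\mu:=1-\kappa^{-1}-2\lambda>0.$$
The recall variable $x=M\cdot P$ satisfies $dx/dt=\lambda(y-x)$, and
$$M(t)=M(0)+(x(t)-x(0))P.$$
When $I=0$, every trajectory $(x,y)$ converges to $(1,1)$, $(-1,-1)$ or $(0,0)$ [8, Proposition 2.1].

The patterns $P_1,\dots,P_m$, $m\ge3$, are linearly independent unit vectors, which we identify with their indices. The component of $M$ orthogonal to them is constant and plays no role, so we take it to be zero. A *classification* is a vector $s\in\{-1,1\}^m$. Its *perfect memory* $M^s$ is defined by $M^s\cdot P_b=s_b$ for all $b$.

A *test* is a presentation of one of the patterns with $I=0$. As in [8], its duration is at least $T$ and may vary from test to test. A *schedule* is a finite sequence of tests.

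## 2. A single test

Put
$$w(\tau)=2\,\frac{\int_0^\tau e^{-t}e^{\lambda t}\,dt}{\int_0^\tau e^{\lambda t}\,dt},\qquad w=w(T).$$
Since $w(\tau)/2$ is a weighted mean of $e^{-t}$ over $[0,\tau]$, it decreases continuously with $\tau$. Moreover
$$w\sim\frac{2\lambda}{1-\lambda}\,e^{-\lambda T}\qquad(T\to\infty). \tag{2}$$
We always take $T$ so large that $2w\le\mu$. This implies $2e^{-T}<1/2$.

**Proposition 2.1.** *Let $\sigma=\pm1$ and suppose $\sigma x(0)\ge1-\mu$. After a test of duration $\tau$, with $q=e^{-\lambda\tau}$,*
$$\begin{aligned}y(\tau)-\sigma&=e^{-\tau}(y(0)-\sigma),\\ x(\tau)-\sigma&=q\,(x(0)-\sigma)+(1-q)\frac{w(\tau)}2(y(0)-\sigma).\end{aligned} \tag{3}$$

*Proof.* These formulas solve the linear system obtained by replacing $g(x)$ by $\sigma$. At every time $\tau>0$,
$$(1-q)w(\tau)=2\lambda\int_0^\tau e^{-\lambda(\tau-t)}e^{-t}\,dt\le2\lambda .$$
Thus $\sigma x\ge1-\mu-2\lambda=1/\kappa$ along this solution, and $g(x)$ is indeed $\sigma$. ∎

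The last term in (3) is the leak from the previous answer. We distinguish two extreme effects it can have on a pattern set.

The set is *retentive* if, for every $s$, every initial state with $|M\cdot P_b-s_b|\le w$ for all $b$, and every schedule, each test of a pattern $b$ ends with $|y-s_b|\le2e^{-T}$.

The set is *rewritable* if, for all nonconstant $s,s'$ and all $\eta>0$, some schedule carries $M^s$ to within $\eta$ of $M^{s'}$, whatever the initial output. We also require every test in this schedule to begin with $x$ within $2w$ of $1$ or $-1$. Thus the net is never asked a question on which it is in doubt.

## 3. Testing on several patterns

Let $G$ be the Gram matrix of the patterns and put $E=G-\mathrm{Id}$. Write $E_b$ for row $b$ of $E$ and $\mathbf e_b$ for the standard basis vectors of $\mathbf R^m$. Unmarked norms are Euclidean or operator norms.

### 3.1. A criterion for retention

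For a word $W=b_1\cdots b_n$ and $r\in\mathbf R^m$, define
$$r(0)=r,\qquad u_k=r_{b_k}(k-1),\qquad r(k)=r(k-1)-u_kG\mathbf e_{b_k}. \tag{4}$$
Let $\Pi_b$ be the orthogonal projection onto $P_b^\perp$. If $r_b=P_b\cdot f$ for all $b$, the $u_k$ are the signed steps made when $\Pi_{b_1},\Pi_{b_2},\dots$ are applied in turn to $f$. Put
$$\ell(W,r)=\sum_k|u_k|,\qquad \Lambda=\sup_{W,a}\ell(W,G\mathbf e_a).$$
Note that $\ell(W,\cdot)$ is a seminorm, and depends only on the coordinates that occur in $W$.

**Proposition 3.1.** *If $w(1+2\Lambda)\le\mu$, the pattern set is retentive.*

*Proof.* Let $v=M-M(0)$. As long as Proposition 2.1 applies with $\sigma=s_b$, a test of $b$ replaces $v$ by
$$qv+(1-q)(\Pi_bv+\xi P_b),\qquad \xi=\frac{w(\tau)}2(y-s_b)-(M(0)\cdot P_b-s_b).$$
Here $|\xi|\le2w$. Hence $v$ is a convex combination of vectors of the form $\sum_k\xi_k\Pi_{b_n}\cdots\Pi_{b_{k+1}}P_{b_k}$, with $|\xi_k|\le2w$. The inner product of such a vector with $P_a$ has absolute value
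$$\Big|\sum_k\xi_k\,P_{b_k}\cdot\Pi_{b_{k+1}}\cdots\Pi_{b_n}P_a\Big|\le2w\,\ell(b_n\cdots b_1,G\mathbf e_a)\le 2w\Lambda.$$
So $|M\cdot P_a-s_a|\le\mu$ for every $a$, and Proposition 2.1 applies to the next test as well. ∎

### 3.2. A criterion for rewriting

Fix two patterns $p,p'$, called *anchors*. They will serve to set the output before other patterns are tested. For any other pattern $b$, let $\hat P_b$ be the component of $P_b$ orthogonal to both anchors. Put $\omega=w/2$.

On vectors $v$ orthogonal to the anchors, a *slide along $b$* is a step $v\mapsto v+\theta\hat P_b$ such that $|P_b\cdot v|<\omega$ holds both before and after it. Slides are reversible. For a set $S$ of non-anchors, let $O(S)$ consist of the vectors reachable from $0$ by slides along members of $S$. For a non-anchor $a\notin S$, put
$$H(a;S)=\omega+\sup\{P_a\cdot v:v\in O(S)\}.$$
This is nondecreasing in $S$, and $H(a;\emptyset)=\omega$.

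Scaling a chain of slides shows that $\theta O(S)\subset O(S)$ for $|\theta|\le1$. Also, $O(S)$ is open in the span of the $\hat P_c$, $c\in S$. Indeed, every small vector of this span is reachable, and a small translate of a chain of slides is again such a chain.

**Lemma 3.2.** *Let $b\notin S$ be a non-anchor. Let $Q$ be the component of $P_b$ orthogonal to the anchors and to $S$, and put $R=Q/\|Q\|^2$. Then $tR+O(S)\subset O(S\cup\{b\})$ whenever $|t|<H(b;S)$. Consequently*
$$H(a;S\cup\{b\})\ge H(a;S)+H(b;S)\,\frac{|P_a\cdot Q|}{\|Q\|^2}. \tag{5}$$

*Proof.* Call two vectors equivalent if slides along $S\cup\{b\}$ join them. Adding $tR$ does not affect slides along $S$, so $tR$ is equivalent to every point of $tR+O(S)$.

Let $|t|<H(b;S)$. The values of $P_b\cdot v$ on $O(S)$ form a symmetric interval, so some $v\in O(S)$ has $|t+P_b\cdot v|<\omega$. Since $P_b\cdot R=1$, all small slides along $b$ are allowed at $tR+v$. They lead to the points
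$$(t+\theta\|Q\|^2)R+\big(v+\theta(\hat P_b-Q)\big).$$
The second summand lies in $O(S)$ for small $\theta$, by openness. Hence the equivalence class of $tR$ is locally constant on the interval $|t|<H(b;S)$, and so it is the class of $0$. Maximizing $P_a\cdot(tR+v)$ gives (5). ∎

As in the Tower of Hanoi, each move of the newest piece requires a rearrangement of all the earlier ones. We next show that the net can carry out such moves.

**Proposition 3.3.** *Suppose that for all distinct $a,p,p'$ there is a set $S$ with $H(a;S)\ge2$. Then:*

(i) *The pattern set is rewritable.*

(ii) *From each state $(M^s,y)$ with $s$ nonconstant, there is a schedule whose tests all last exactly $T$, in which some test of a pattern $b$ ends with $s_by<1/2$.*

*Proof.* Let $s_p=1$ and $s_{p'}=-1$, and let $A$ be the affine space on which $M\cdot P_p=1$ and $M\cdot P_{p'}=-1$. For a non-anchor $b$, let $F_{b,\xi}$ be the orthogonal projection within $A$ onto the hyperplane $s_bM\cdot P_b=1-\xi$. It moves points along $\hat P_b$.

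*Claim.* Let $M\in A$ have deficit $1-s_bM\cdot P_b\in[0,w]$, and let $\xi\in(0,w]$ and $\eta>0$. There is a schedule that carries every state $(M_0,y_0)$ with $\|M_0-M\|\le w/2$ to within $\|M_0-M\|+\eta$ of $F_{b,\xi}(M)$. Each of its tests, of a pattern $c$ say, begins with $|x-s_c|<2w$. If $\xi=w$, all durations can be multiples of $T$.

To prove this, choose $\tau\ge T$ with $w(\tau)=\xi$. Starting at $M$, repeat the following idealized round.

1. Test the anchor of class $-s_b$ for an infinite time. This sets $y=-s_b$ and leaves $M$ unchanged.
2. Test $b$ for time $\tau$. If the deficit is $\Delta$, then by (3) this adds $s_b(1-q)(\Delta-\xi)P_b$ to $M$.
3. Test the two anchors alternately, infinitely often and each time for an infinite time. These alternating projections converge to the projection onto $A$.

A round adds $s_b(1-q)(\Delta-\xi)\hat P_b$ to $M$. It therefore multiplies $\Delta-\xi$ by $1-(1-q)\|\hat P_b\|^2\in(0,1)$, and the rounds converge to $F_{b,\xi}(M)$. The deficit stays in $[0,w]$, and at the start of each test the distance from $A$ is at most $w$. So each test begins with $|x-s_c|\le w$.

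Keep finitely many rounds, and replace the infinite operations by sufficiently long finite ones. By continuity of (3), the resulting errors are as small as we wish, uniformly in $y_0$. Finally, compare the runs from $(M,y_0)$ and $(M_0,y_0)$. Under (3) their outputs agree, and each test multiplies the difference of their weights by the nonexpansive matrix $\mathrm{Id}-(1-q)P_cP_c^{\mathsf T}$. By induction, each test in the second run begins with $|x-s_c|<2w\le\mu$, so (3) does apply. This proves the claim.

Define $C^s\in A$ by $C^s\cdot P_b=(1-\omega)s_b$ for all non-anchors. At $M=C^s+v$, the deficit of $b$ lies in $(0,w)$ exactly when $|P_b\cdot v|<\omega$. By the claim, the net can follow any chain of slides centered at $C^s$ with arbitrary accuracy.

The open parallelepiped on which all these deficits lie in $(0,w)$ is connected, and from each of its points all nearby points can be reached by slides. So slides join any two of its points. It contains $C^s$ and has $M^s$ in its closure. Thus the net can pass between $M^s$ and $C^s$ in either direction, with arbitrary accuracy.

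(i) Any two nonconstant classifications are joined by single sign changes through nonconstant ones. We may therefore assume that $s$ and $s'$ differ only at $a$. The other patterns then include both classes, and we choose the anchors among them. Let $S$ consist of all remaining patterns, so that $H(a;S)\ge2$. In the notation of Lemma 3.2 with $b=a$,
$$C^s-C^{s'}=2(1-\omega)s_aR\in O(S\cup\{a\}).$$
Hence slides centered at $C^{s'}$ lead from $C^s$ to $C^{s'}$. The claim, used for $s$ and then for $s'$, realizes the route $M^s\to C^s\to C^{s'}\to M^{s'}$.

(ii) Suppose there is no such schedule. Let $\mathcal R$ be the closure of the set of weights reachable by tests of duration $T$. If a test of $b$ is repeated indefinitely, the limiting equilibrium must be $(s_b,s_b)$. So $\mathcal R$ is invariant under projection onto each hyperplane $M\cdot P_b=s_b$. Cyclic projection for $b,p,p'$ shows that $\mathcal R\cap A$ is invariant under $F_{b,0}$. By the claim it is also invariant under $F_{b,w}=F_{b,w}F_{b,0}$.

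Choose a non-anchor $a$ and a set $S$ with $H(a;S)\ge2$. Slides lead from points arbitrarily near $M^s$, through $C^s$, to a point with $s_aM\cdot P_a<-1+\mu/2$. The maps $F_{b,\xi}$ are nonexpansive, so some composition of them takes $M^s$ itself to a point with $s_aM\cdot P_a<-1+\mu$.

This quantity is affine in the parameters $\xi$, so each can be replaced by $0$ or $w$ without increasing it. The strict inequality therefore holds at a point of $\mathcal R$, and hence at a reachable point. By Proposition 2.1, a test of $a$ there ends with $s_ay<-1/2$, a contradiction. ∎

## 4. The threshold

Our first theorem uses the following assumptions.

**Hypothesis 4.1.**

**Separation:** $|P_a\cdot P_b|\le\varepsilon$ for $a\ne b$.

**Balance:** $\|E\|\le3\varepsilon\sqrt m$.

**Range:** $1\le\varepsilon m\le m^{1/4}$.

**Theorem 4.2.** *For each $\alpha\in(0,1)$ there is $m_0$, depending only on $\alpha$, with the following property. Assume Hypothesis 4.1 with $m\ge m_0$.*

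(a) *If $(1+\alpha)\varepsilon m\le\log(\mu/4w)$, the pattern set is retentive.*

(b) *If $(1-\alpha)\varepsilon m\ge\log(4/w)$ and $|P_a\cdot P_b|=\varepsilon$ for all $a\ne b$, the pattern set is rewritable, and conclusion* (ii) *of Proposition 3.3 holds.*

By (2), both logarithms are $\lambda T+O(1)$. For fixed large $T$ and $m\to\infty$, the critical value of $\varepsilon m$ is thus located in an interval of length $\log(16/\mu)+o(1)$, which does not grow with $T$.

Sets as in (b) are plentiful. All but a vanishing fraction of the symmetric $m\times m$ matrices with zero diagonal and other entries $\pm1$ have norm at most $3\sqrt m$ [6]. Multiplying one by $\varepsilon$ and adding the identity gives a positive definite matrix, which is the Gram matrix of such a set in $\mathbf R^m$.

**Theorem 4.3.** *Let the patterns be independent and uniformly distributed on the unit sphere of $\mathbf R^d$. Let $d\to\infty$ and $T\to\infty$ with $T\le d^{1/5}$, and put*
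$$m_*=\lambda T\sqrt{\frac d{2\log T}}.$$
*For each fixed $\alpha\in(0,1)$, with probability tending to one:*

(a) *If $m\le(1-\alpha)m_*$, the pattern set is retentive.*

(b) *If $(1+\alpha)m_*\le m\le d$, the pattern set is rewritable, and conclusion* (ii) *of Proposition 3.3 holds.*

The factor $\sqrt{2\log T}$ appears because the tester can order the patterns afresh at each level of the recursion, so as to use their unusually large inner products.

## 5. Discussion

Poor conditioning is not the cause of rewriting, since $G$ tends to the identity under Hypothesis 4.1. For example, balanced patterns with inner products $\pm m^{-3/4}$ are asymptotically orthonormal. Yet retention requires $T\ge(1-o(1))m^{1/4}/\lambda$.

Balance cannot be omitted from Theorem 4.2(a). Suppose all inner products equal $-1/m$, so that $\varepsilon m=1$. When $S$ and the anchors together have $k$ members, the ratio $|P_a\cdot Q|/\|Q\|^2$ in (5) equals $1/(m-k)$. Taking $k=2,\dots,m-2$ gives $H\ge\omega(m-1)/2$. For every $T$, this set is therefore rewritable once $m\ge1+8/w$.

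The positive results concern a net that has already been trained. Their initial states can be reached by repeated cyclic training with sufficiently long presentations. Later consistent training signals do no harm, because (3) also holds with $I=\sigma$. Unlike Hirsch's theorems, they say nothing about learning in one pass or about inconsistent retraining.

The schedules of Proposition 3.3 depend on the patterns and the classifications, and we have not estimated their length. Each can be continued so as to satisfy Hirsch's frequency condition with some large $N$. They therefore limit every guarantee that is uniform in $N$, but they do not determine the threshold for a prescribed $N$.

Finally, complete rewriting uses unequal durations. With equal durations we have proved that the same threshold governs the existence of a wrong or undecided answer. Whether the whole memory can then be rewritten is left open.

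## 6. Proofs of theorems

Put $\gamma=\|E\|$ and $L=1+\lfloor\log_2m\rfloor$. In Sections 6.1 and 6.2 we assume that $\varepsilon$ and $\delta$ satisfy
$$0<\delta\le\frac1{100},\qquad \varepsilon m\ge1,\qquad \gamma\le3\varepsilon\sqrt m,\qquad 18\,\varepsilon^{3/2}mL\le\delta^2. \tag{6}$$
We do not assume there that $\varepsilon$ bounds the entries of $E$. Put $h=\lceil\delta/\varepsilon\rceil$. From (6),
$$\varepsilon\le\delta^2,\qquad \gamma L\le\frac14,\qquad \delta\le\varepsilon h\le\delta+\delta^2.$$

### 6.1. Bounding the amplification

For a path $z(0),\dots,z(n)$ in $\mathbf R^m$, its *variation* $V$ is defined by
$$V^2=\max\sum_i\|z(k_{i+1})-z(k_i)\|^2,$$
the maximum being over increasing sequences of times.

**Lemma 6.1.** *For any times $k_1,\dots,k_m$, the vector with coordinates $E_b\cdot(z(k_b)-z(0))$ has norm at most $\gamma LV$. The same holds with $z(n)$ in place of $z(0)$.*

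*Proof.* Relabel so that $0=k_0\le k_1\le\dots\le k_m$. The binary expansion of $b$ splits $[0,b]$ into dyadic intervals, at most one of each length $1,2,\dots,2^{L-1}$. For a dyadic interval $J=[i,j]\subset[0,m]$, put $D_J=z(k_j)-z(k_i)$. The intervals of one length contribute a vector of squared norm at most $\sum_J\|ED_J\|^2\le\gamma^2V^2$. Add the $L$ contributions. For the last assertion, reverse the path. ∎

**Lemma 6.2.** *In (4), $r(n)=r^\circ+r'$, where $r^\circ$ is obtained from $r$ by setting to zero the coordinates that occur in $W$, and $\|r'\|\le3\gamma L\|r\|$.*

*Proof.* Put $z(k)=\sum_{j\le k}u_j\mathbf e_{b_j}$, so that $r(k)=r-z(k)-Ez(k)$. Take $f$ in the span of the patterns with $P_b\cdot f=r_b$ for all $b$. The $k$th projection lowers the squared norm by $u_k^2$, so
$$\sum_ku_k^2\le\|f\|^2\le\|r\|^2/(1-\gamma).$$

Suppose $b$ occurs in a time interval $(i,j]$, first at $k_b$ and last at $k'_b$. Coordinate $b$ of $r(\cdot)$ vanishes at both times. Therefore
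$$z_b(j)-z_b(i)=u_{k_b}-E_b\cdot(z(k'_b)-z(k_b)).$$
The other coordinates of $z$ do not change. Let $V_{ij}$ be the variation over $[i,j]$. Two applications of Lemma 6.1 give
$$\|z(j)-z(i)\|\le\Big(\sum_{i<k\le j}u_k^2\Big)^{1/2}+2\gamma LV_{ij}.$$
Over the intervals of any partition, $\sum V_{ij}^2\le V^2$. Minkowski's inequality now gives $V\le(\sum u_k^2)^{1/2}+2\gamma LV$, whence $V\le3\|r\|$.

Finally, $r'_b=-E_b\cdot(z(n)-z(k'_b))$, where $k'_b$ is the last occurrence of $b$ in $W$, or $0$ if there is none. Apply Lemma 6.1 once more. ∎

**Lemma 6.3.** *If $\sum_c(|E_{bc}|-\varepsilon)_+\le\delta$ for every $b$, then*
$$1+2\Lambda\le4e^{(1+9\delta)\varepsilon m}.$$

*Proof.* We restrict to words of bounded length, so that all suprema are finite. The estimate will not depend on the bound. Over words with at most $k$ distinct letters, put
$$\Phi(k)=\sup_{W,\ \|r\|_\infty\le1}\ell(W,r),\qquad U(k)=\sup_{W,\,b}\ell(W,\mathbf e_b),\qquad \Psi(k)=\frac{1+\varepsilon\Phi(k)}{1-\delta}.$$

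By hypothesis, $E\mathbf e_b$ is the sum of a vector of maximum norm at most $\varepsilon$ and a vector of $1$-norm at most $\delta$. So $\ell(W,E\mathbf e_b)\le\varepsilon\Phi+\delta U$. Starting from $\mathbf e_b$, nothing happens until $b$ first occurs. That step contributes $1$ and leaves $-E\mathbf e_b$. Hence $U\le1+\varepsilon\Phi+\delta U$, which gives
$$\ell(W,\mathbf e_b)\le\Psi(k),\qquad \ell(W,G\mathbf e_b)\le2\Psi(k)-1. \tag{7}$$
The coordinates of a unit vector that exceed $\sqrt\varepsilon$ in absolute value have $1$-norm at most $1/\sqrt\varepsilon$. Treating them and the others separately, we obtain
$$\ell(W,r)\le\Big(\frac{\Psi(k)}{\sqrt\varepsilon}+\sqrt\varepsilon\,\Phi(k)\Big)\|r\|\le\frac{2\Psi(k)}{\sqrt\varepsilon}\|r\|. \tag{8}$$

Now let $k\ge h$ and $\|r\|_\infty\le1$. Write $W=W'W''$, where $W'$ is the longest prefix with at most $k-h$ distinct letters. It contributes at most $\Phi(k-h)$. By Lemma 6.2 it leaves $r^\circ+r'$, with $\|r'\|\le3\gamma L\sqrt m$. At most $h$ distinct letters of $W''$ carry nonzero coordinates of $r^\circ$. So (7) and (8) yield
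$$\Phi(k)\le\Phi(k-h)+h\Psi(k)+6\gamma L\sqrt{m/\varepsilon}\;\Psi(k).$$
By (6), $6\gamma L\sqrt{\varepsilon m}\le\delta^2\le\delta\varepsilon h$. Therefore
$$\Psi(k)\le\Psi(k-h)+(1+3\delta)\varepsilon h\,\Psi(k),$$
and so $\Psi(k)\le e^{(1+5\delta)\varepsilon h}\Psi(k-h)$. Starting from $\Psi(0)\le e^{2\delta}$, after $\lceil m/h\rceil$ steps we have
$$\log\Psi\le2\delta+(1+5\delta)(\varepsilon m+\varepsilon h)\le(1+9\delta)\varepsilon m.$$
The result follows from (7). ∎

### 6.2. Attaining the amplification

Fix the anchors. Call two distinct patterns *partners* if their inner product has absolute value at least $\varepsilon$.

**Lemma 6.4.** *Let $S$ be an ordered set of non-anchors, and let $a\notin S$ be a non-anchor. Let $B_1,\dots,B_j$ be disjoint blocks of $h$ consecutive members of $S$, all partners of $a$. Let $S_i$ consist of the members preceding $B_i$. If $H(b;S_i)\ge v_i\ge0$ for all but at most $\delta h$ members $b$ of $B_i$, then*
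$$H(a;S)\ge\omega+(1-2\delta)\varepsilon h\sum_iv_i.$$

*Proof.* For $b\in S$, let $S_{<b}$ be its set of predecessors. Let $Q_b$ be the component of $P_b$ orthogonal to these and to the anchors. Since $\|Q_b\|\le1$, repeated use of (5) gives
$$H(a;S)\ge\omega+\sum_{b\in S}H(b;S_{<b})\,|P_a\cdot Q_b|. \tag{9}$$

Let $f_b$ be the projection of $P_a$ onto the span of $S_{<b}$ and the anchors. Let $z^b$ be its vector of coefficients in the basis of patterns. Then
$$P_a\cdot Q_b=E_{ab}-P_b\cdot f_b=E_{ab}-E_b\cdot z^b.$$
The path that starts at $0$ and runs through the $f_b$ has orthogonal increments. Moreover $\|f_b\|^2\le\|E_a\|^2/(1-\gamma)\le\gamma^2/(1-\gamma)$. The path of coefficient vectors thus has variation at most $\gamma/(1-\gamma)\le2\gamma$. By Lemma 6.1 and (6),
$$\Big(\sum_{b\in S}(P_a\cdot Q_b-E_{ab})^2\Big)^{1/2}\le2\gamma^2L\le\delta^2\sqrt\varepsilon.$$
By Cauchy–Schwarz, the sum of $|P_a\cdot Q_b|$ over the nonexceptional members of a block is at least
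$$(1-\delta)\varepsilon h-\delta^2\sqrt{\varepsilon h}\ge(1-2\delta)\varepsilon h.$$
Insert this in (9), using the monotonicity of $H$. ∎

### 6.3. Proof of Theorem 4.2

Take $\delta=\alpha/100$. Under Hypothesis 4.1 we have $\varepsilon^{3/2}m\le m^{-1/8}$, so (6) holds for $m\ge m_0(\alpha)$. Part (a) follows from Lemma 6.3 and Proposition 3.1.

In (b), all pairs are partners. Fix the anchors. For $jh\le m-3$, let $v_j$ be the least value of $H(a;S)$ with $|S|=jh$. Put $c=(1-2\delta)\varepsilon h$. Lemma 6.4 gives $v_j\ge\omega+c\sum_{i<j}v_i$, and therefore $v_j\ge\omega(1+c)^j$.

For $j=\lfloor(m-3)/h\rfloor$ we have $j\varepsilon h\ge(1-2\delta)\varepsilon m$. Since $\log(1+c)\ge(1-\delta)c$,
$$v_j\ge\frac w2\,e^{(1-5\delta)\varepsilon m}\ge2.$$
Proposition 3.3 completes the proof. ∎

### 6.4. Proof of Theorem 4.3

Take $\delta=\alpha/100$. Put $n=\lfloor(1-\alpha)m_*\rfloor$ in (a) and $n=\lfloor(1+\alpha)m_*\rfloor$ in (b). Call the first $n$ patterns the *pool*. Set
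$$K=\frac n{\sqrt d},\qquad t=(1\pm\delta)\sqrt{2\log K},\qquad \varepsilon=\frac t{\sqrt d},$$
with the upper sign in (a) and the lower sign in (b). Then $K\to\infty$, $K\le d^{1/5}$ eventually, and $\log K\sim\log T$. Hence
$$\varepsilon n=(1\pm\delta)(1\mp\alpha+o(1))\lambda T,\qquad \varepsilon^{3/2}n\log n\to0. \tag{10}$$

Write $P_c=Z_c/\|Z_c\|$ with independent standard Gaussian vectors $Z_c$. For $k\le d$, the singular values of a $d\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt d$, except with probability $2e^{-u^2/2}$ [5, Theorem II.13]. Apply this with $u=\sqrt n/20$ to a matrix of at most $n+3$ of the $Z_c$, and also to each of its columns. For the corresponding patterns it gives
$$\gamma\le3\sqrt{n/d}\le3\varepsilon\sqrt n,$$
except with probability $2(n+4)e^{-n/800}$. Since $n\ge\sqrt d$, we can take a union bound over triples. With probability tending to one, (6) thus holds for the pool, and for the pool enlarged by any three patterns. Linear independence of all $m\le d$ patterns holds almost surely.

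**Part (a).** Deleting patterns cannot increase $\Lambda$, so we may take $m=n$. Given $P_b$, the variables $X_c=\sqrt d\,E_{bc}$, $c\ne b$, are independent, and $\Pr(|X_c|\ge x)\le2e^{-x^2/2}$ [2, Lemma 2.2]. Hence
$$\sum_c(|E_{bc}|-\varepsilon)_+=\frac1{\sqrt d}\sum_{c\ne b}(|X_c|-t)_+$$
has mean at most $2Ke^{-t^2/2}=o(1)$. By Hoeffding's inequality for sub-Gaussian variables [14, Theorem 2.6.2], it exceeds $\delta$ with probability at most $2e^{-c_0\delta^2d/n}$, where $c_0>0$ is absolute.

As $d/n\ge d^{3/10}$, the hypothesis of Lemma 6.3 holds for all $b$ with probability tending to one. By (10),
$$1+2\Lambda\le4e^{(1-\alpha/2)\lambda T}$$
eventually. Now (2) and Proposition 3.1 prove (a).

**Part (b).** Put $D=\lceil\delta^{-2}\rceil$. Call $b\notin S$ *rich for $S$* if it has at least $Dh$ partners in $S$. We first show that, with probability tending to one:

(A) Every pattern has at least $Dh+2$ partners in the pool.

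(B) For every subset $S$ of the pool with $|S|\ge\delta n$, all but at most $\delta h$ members of the pool outside $S$ are rich for $S$.

Let $\theta$ be the probability that a standard normal variable has absolute value at least $t+2$. Since $(1-\delta)^2<1-\delta$, eventually $\theta\ge K^{-1+\delta}$. Thus $\theta n\ge K^\delta\sqrt d$, whereas $Dh=O(\sqrt d)$.

A pattern $c$ is a partner of $b$ whenever
$$|P_b\cdot Z_c|\ge t+1\quad\text{and}\quad\|Z_c\|\le\sqrt d\,(1+1/t). \tag{11}$$
Given $P_b$, these events are independent for different $c$. Each has probability at least $\theta-e^{-d/(2t^2)}\ge\theta/2$. Chernoff's inequality and a union bound give (A).

For (B), fix a subset $B$ of the pool of size $\beta=\lceil K\rceil$. Condition on its patterns, assuming that their Gram matrix is within $\gamma_0=3\sqrt{n/d}$ of the identity. Their Gram–Schmidt orthonormalization $(\tilde P_b)$ then satisfies $\|P_b-\tilde P_b\|\le2\gamma_0$. For $c\notin B$, each of the following holds with probability $1-o(1)$, uniformly in the conditioning:

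- $\|Z_c\|\le\sqrt d\,(1+1/t)$.
- $|(P_b-\tilde P_b)\cdot Z_c|\le1$ for all $b\in B$. This follows from Chebyshev's inequality, since $\beta\gamma_0^2=O(K^2/\sqrt d)\to0$.
- At least $\beta\theta/2$ of the independent normal variables $\tilde P_b\cdot Z_c$ have absolute value at least $t+2$. This holds because $\beta\theta\to\infty$.

When all three hold, (11) shows that $c$ has at least $\beta\theta/2$ partners in $B$. So each $c$ fails to have this many with probability at most $\delta/4$, independently of the others. By Hoeffding's inequality, more than $\delta n/2$ members of the pool outside $B$ fail with probability at most $e^{-\delta^2n/8}$. There are at most $n^\beta=e^{o(n)}$ sets $B$, so we may assume that this happens for none of them.

Now let $S$ be a subset of the pool disjoint from $B$, with $|S|\ge\delta n$. There are at least $\delta n\beta\theta/4$ pairs of partners between $S$ and $B$. Some member of $B$ therefore has at least $\delta\theta n/4\ge Dh$ partners in $S$. It follows that fewer than $\beta$ members of the pool outside $S$ fail to be rich for $S$. Since $\beta\le\delta h$ eventually, (B) is proved.

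Fix distinct $a,p,p'$, and work in the pool enlarged by these three patterns, with anchors $p,p'$. Let $S^*$ be the pool with $a,p,p'$ removed, and put $\rho=1+(1-3\delta)\varepsilon h$. Then $\log\rho\ge(1-4\delta)\varepsilon h$, which implies $\rho^{-D}\le\delta$. We claim that for integers $j\ge0$,
$$H(b;S)\ge\omega\rho^{\,j-D} \tag{12}$$
whenever $S\subset S^*$, $|S|\ge\delta n+jh$, and the non-anchor $b$ is rich for $S$.

For $j\le D$ this is trivial. For $j>D$, order $S$ so that its last $Dh$ members are partners of $b$, and divide these into $D$ blocks. The $i$th block from the end is preceded by at least $\delta n+(j-i)h$ members. By (B), all but at most $\delta h$ members of the block are rich for that preceding set. Lemma 6.4 and induction give
$$H(b;S)\ge(1-2\delta)\varepsilon h\sum_{i=1}^D\omega\rho^{\,j-i-D}=\omega\rho^{\,j-D}\,\frac{(1-2\delta)(1-\rho^{-D})}{1-3\delta}\ge\omega\rho^{\,j-D}.$$
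This proves (12).

By (A), $a$ is rich for $S^*$. Take $j=\lfloor((1-\delta)n-3)/h\rfloor$ in (12). By (10), eventually
$$\log\frac{H(a;S^*)}\omega\ge(1-5\delta)\varepsilon n-O(1)\ge\Big(1+\frac\alpha2\Big)\lambda T.$$
In view of (2), $H(a;S^*)\ge2$ for all choices of $a,p,p'$. Proposition 3.3 completes the proof. ∎
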